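# When Does Support Detection and Root Finding Stop? Sharp Thresholds and Cycles in Overspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GSDAR algorithm fits a sparse generalized linear model with $T$ variables and stops when two successive supports agree. Its adaptive version needs this to happen along a whole path of model sizes, most of them larger than the true sparsity $K$. We ask whether it does, for Gaussian designs and detectable signals. For $K<T\le n^{1/2-\epsilon}$, the algorithm stops if the step size times the average Fisher weight is below one, and runs forever if it is above one. With the default unit step it therefore stops for logistic regression but not for Poisson regression. Linear regression, where GSDAR is hard thresholding pursuit, is critical. For strong signals and large $p$ we locate its threshold at $(1+a)^{-1/2}$, where $a=2(T-K)\log(p)/n$. Above this step size, and in particular at the unit step, the support alternates forever between two sets with disjoint false positives. This can happen while the restricted isometry constant tends to zero. We also prove a Poisson limit law for the number of model sizes at which the linear unit-step iteration has no fixed point. The first such size occurs at $T-K\asymp n^{1/4}/\sqrt{\log p}$, so the full adaptive path enters an infinite loop with probability tending to one.

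## 1 Introduction

Consider a generalized linear model (GLM) with design matrix $X\in\mathbb R^{n\times p}$. Given $X$, the responses $y_i$ are independent with densities $\exp[y\theta_i-c(\theta_i)+c_0(y)]$, where $\theta=X\beta^*$. When $\beta^*$ has only $K$ nonzero entries, a natural estimator solves

$$\min_\beta\ \mathcal L(\beta)=\frac1n\sum_{i=1}^n\big[c((X\beta)_i)-y_i(X\beta)_i\big]\quad\text{subject to}\quad\|\beta\|_0\le T .$$

Huang et al. [1] approximate this problem by GSDAR, which extends the SDAR algorithm of [2]. The iteration is also known as hard thresholding pursuit (HTP) [3] for least squares and as gradient HTP [4] for general losses. Its estimation error is well understood for $T\ge K$ [2–6].

Much less is known about its stopping rule. The rule is met when $T=K$ and the signal is detectable [2, 6], and when the step size is small enough to make every step a descent step [3, 4]. Otherwise the iterates are only known to be eventually periodic, and [4] notes that stopping is not guaranteed. Jiao, Jin and Lu [7, Example 3.1] constructed a two-variable cycle for the version with a fixed threshold. Yet the adaptive procedures of [1, 2, 6] use the unit step, and call the iteration for many $T>K$. This raises a question: is cycling confined to contrived examples, or is it what the algorithm typically does?

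In this paper we show that cycling is typical in several natural regimes, even for independent Gaussian covariates. We obtain sharp step-size thresholds for stopping, and the limit law of the first model size beyond $K$ at which stopping is impossible. To our knowledge, no threshold or limit law of this kind was previously known.

Section 2 describes the iteration. Section 3 gives the step-size thresholds, and Section 4 treats the adaptive algorithm. Section 5 concludes. All proofs are in the Appendix.

## 2 The stopping rule of GSDAR

Let $x_j$ be the $j$-th column of $X$, and let $X_A$ be the submatrix with columns in $A$. Put $A^*=\operatorname{supp}(\beta^*)$, $K=|A^*|\ge1$, $N=T-K$ and $\beta_{\min}=\min_{j\in A^*}|\beta_j^*|$. Variables outside $A^*$ are called *null*. We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The *linear model* is $c(\theta)=\theta^2/2$, that is, $y=X\beta^*+\varepsilon$ with standard Gaussian noise.

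For a set $A$, let $\beta(A)$ minimize $\mathcal L$ over vectors supported in $A$, and let $d(A)=-\nabla\mathcal L(\beta(A))$. Given a step size $\tau>0$, the *score* of variable $j$ is

$$|\beta_j(A)+\tau d_j(A)|=\begin{cases}|\beta_j(A)|,&j\in A,\\ \tau|d_j(A)|,&j\notin A.\end{cases}$$

Let $\Phi(A)$ be the set of the $T$ variables with the largest scores. Ties are broken by index, and have probability zero in the linear model.

**Algorithm 1 (GSDAR).**

1. Given $\beta^0$, let $A^0$ index the $T$ largest entries of $|\beta^0-\tau\nabla\mathcal L(\beta^0)|$.
2. Set $A^{k+1}=\Phi(A^k)$ for $k=0,1,\dots$
3. Stop when $A^{k+1}=A^k$, and return $\beta(A^k)$.

The algorithm is stated in [1] with $\tau=1$, and a remark there introduces general $\tau$. It can stop only at a set $A$ with

$$|A|=T,\qquad \min_{j\in A}|\beta_j(A)|\ \ge\ \tau\max_{l\notin A}|d_l(A)|. \tag{1}$$

For $\tau=1$ this is the KKT system from which GSDAR is derived. It is the $L$-stationarity condition of [8] with $L=1/\tau$.

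## 3 Theoretical properties

We use the following conditions.

**(A1)** The entries of $X$ are i.i.d. $N(0,1)$ and $p\ge n$. The function $c\in C^3(\mathbb R)$ satisfies $c''>0$ and $|c'''|\le c''$.

**(A2)** $\log p=n^{o(1)}$ and $\beta_{\min}\sqrt{n/\log p}\to\infty$.

**Remark 3.1.** Condition (A1) covers linear, logistic and Poisson regression. In every cycle found below, all the supports contain $A^*$. The failure to stop is caused entirely by the $N$ superfluous variables.

### 3.1 The threshold in generalized linear models

**Theorem 3.1.** *Assume (A1) and (A2). Let $\tau,s,\epsilon>0$ be fixed, with $\|\beta^*\|=s$ and $K<T\le n^{1/2-\epsilon}$. Define the average Fisher weight*

$$\kappa=\mathbb E\,c''(sZ),\qquad Z\sim N(0,1).$$

*Run Algorithm 1 from $\beta^0=0$. Then w.h.p. $A^k\supseteq A^*$ for all $k$, and the following hold.*

*(i) If $\tau\kappa<1$, the algorithm stops after at most $4N/(1-\tau\kappa)$ changes of support.*

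*(ii) If $\tau\kappa>1$, no set containing $A^*$ satisfies (1), and the algorithm never stops.*

*Proof.* See Appendix A.1.

**Remark 3.2.** Logistic regression has $\kappa<1/4$, so the unit step stops. Poisson regression has $\kappa=e^{s^2/2}>1$, so the unit step fails already at $T=K+1$. The linear model has $\kappa=1$, and the theorem does not decide it.

The descent argument of [3, 4] needs $\tau<1/M_{2T}$, where $M_{2T}$ bounds the curvature of $\mathcal L$ in $2T$-sparse directions. For logistic regression this allows asymptotically at most $\tau<4$, whereas the true threshold $1/\kappa$ grows linearly in $s$.

### 3.2 The critical case: linear regression

Put

$$a=\frac{2(T-K)\log p}{n}.$$

**Theorem 3.2.** *Consider the linear model under (A1). For all $\bar a>0$ and $\epsilon\in(0,1)$ there is a constant $C_0$ with the following property. Suppose*

$$C_0\frac{\log n}{\log p}\le a\le\bar a,\qquad \|\beta^*\|\ge C_0,\qquad \beta_{\min}\ge C_0\|\beta^*\|\sqrt{\frac{\log p}{n}}. \tag{2}$$

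*Then w.h.p. there are disjoint sets $B_1,B_2$, each of $N$ null variables, such that for every $\tau\in[\epsilon,1/\epsilon]$ Algorithm 1 started from $\beta^0=0$ behaves as follows.*

*(i) If $\tau^2(1+a)\le1-\epsilon a$, then $A^1=A^2=A^*\cup B_1$, and the algorithm stops.*

*(ii) If $\tau^2(1+a)\ge1+\epsilon a$, then $A^{2k-1}=A^*\cup B_1$ and $A^{2k}=A^*\cup B_2$ for all $k\ge1$.*

*In particular, the algorithm never stops when $\tau=1$.*

*Proof.* See Appendix A.2.

**Remark 3.3.** The mechanism is as follows. The variables in $B_1$ are chosen for their correlation with one residual, so they are correlated with each other. Refitting shrinks their coefficients by the factor $(1+a)^{-1}$. The residual shrinks only by $(1+a)^{-1/2}$, so above the threshold a new block $B_2$ displaces them. That residual is orthogonal to the columns in $B_1$, so fitting $B_2$ explains almost none of what $B_1$ explained. Hence $B_1$ regains its original scores and returns.

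The block $B_1$ alone makes $M_{2T}$ at least about $1+a$. The descent argument therefore cannot reach the threshold $(1+a)^{-1/2}$.

**Remark 3.4.** Condition (2) forces $p$ to be at least a large power of $n$. It allows $p=n^\gamma$ and $T-K\sim n/(2\gamma\log n)$ for large fixed $\gamma$, which is the order of model size used in the data analysis of [1]. It also allows $T\log p=o(n)$, where the restricted isometry constant of order $3T$ tends to zero. For example, if $\sqrt{n\log n}\ll\log p\ll n$, the unit step cycles w.h.p. with $K=1$ and $T=2$.

Cartis and Thompson [9] studied condition (1) for Gaussian matrices, but ensured convergence through a restricted isometry bound on the step size. Our proof uses Gaussian conditioning, as in [10]. Its sequential treatment of extreme scores is similar in spirit to the analysis of greedy submatrix search in [11].

## 4 Adaptive GSDAR

The adaptive algorithm AGSDAR of [1] runs Algorithm 1 with $\tau=1$ and warm starts for $T=\vartheta,2\vartheta,\dots$, until $T$ exceeds $Q$. The experiments in [1] take $Q=n/\log n$ and use no early stopping.

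Call a model size $T$ *unsolvable* if no set satisfies (1) with $\tau=1$. At such a size, no initial value can make the algorithm stop. Put

$$\nu_n=\frac{(\pi n)^{1/4}}{\sqrt{\log(p/n^{1/4})}} .$$

**Theorem 4.1.** *Consider the linear model under (A1) and (A2), with $\tau=1$ and $K\le n^{1/4}$.*

*(i) W.h.p. each $T\in[K,K+n^{1/4}]$ is of one of two kinds. Either Algorithm 1 stops from every initial value, or $T$ is unsolvable. In the second case every run ends by alternating between the same two sets, which contain $A^*$ and differ by one swap. The size $T=K$ is of the first kind.*

*(ii) Fix $x>0$ and an integer $\vartheta\ge1$. The number of unsolvable multiples of $\vartheta$ in $(K,K+x\nu_n]$ converges in law to a Poisson variable with mean $x^2/\vartheta$. Hence the first unsolvable multiple $T^\dagger>K$ satisfies*

$$\mathbb P(T^\dagger-K>x\nu_n)\to e^{-x^2/\vartheta}.$$

*Consequently, for fixed $\vartheta$ and any $Q\ge2n^{1/4}$, AGSDAR without early stopping w.h.p. never terminates.*

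*Proof.* See Appendix A.3.

**Remark 4.1.** Unlike Theorem 3.2, this result holds already for $p=n$. The obstruction comes early on the path. For $n=10^4$ and $p=10^5$ one has $\nu_n\approx4.4$, while $n/\log n\approx1086$. The conclusion applies equally to the adaptive procedures of [2, 6], when they run through this range with the inner stopping rule as printed.

Normalizing the columns to length $\sqrt n$ does not remove the obstruction. It only changes the Poisson mean to $x^2/(\sqrt2\,\vartheta)$, as shown at the end of Appendix A.3.

## 5 Conclusion

When the model size is overspecified, the scaling of the loss decides whether GSDAR stops. In the regimes studied here, the unit step is safe for logistic regression and too large for Poisson regression. For linear regression it fails through second-order effects.

Error bounds for the iterates are unaffected by these results. An implementation does, however, need a smaller step, a cycle test or an iteration cap. With a cap, the entire set of reported false positives can depend on whether the cap is odd or even.

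We have not determined the unit-step behavior in the linear model at a single prescribed $T$ between the ranges of Theorems 4.1 and 3.2. The calculation in Appendix A.3 suggests a transition at $T-K\asymp\sqrt n/\log p$, but we have no proof of this.

## References

1. J. Huang, Y. Jiao, L. Kang, J. Liu, Y. Liu and X. Lu. A support detection and root finding approach for learning high-dimensional generalized linear models. arXiv:2001.05819, 2020.
2. J. Huang, Y. Jiao, Y. Liu and X. Lu. A constructive approach to $L_0$ penalized regression. *J. Mach. Learn. Res.* 19, 2018.
3. S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* 49, 2011.
4. X.-T. Yuan, P. Li and T. Zhang. Gradient hard thresholding pursuit for sparsity-constrained optimization. arXiv:1311.5750, 2013.
5. J. Shen and P. Li. On the iteration complexity of support recovery via hard thresholding pursuit. *ICML*, 2017.
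6. Y. Zhang, Z. Li, S. Liu, X. Wang and J. Yin. Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554, 2025.
7. Y. Jiao, B. Jin and X. Lu. A primal dual active set with continuation algorithm for the $\ell^0$-regularized optimization problem. arXiv:1403.0515, 2014.
8. A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.
9. C. Cartis and A. Thompson. A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. arXiv:1309.5406, 2013.
10. M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.
11. D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.* 46, 2018.
12. V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 2015.
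13. D. Freedman. The Poisson approximation for dependent events. *Ann. Probab.* 2, 1974.

## A Appendix

We write $Z=\tilde O(b_n)$ if w.h.p. $|Z|\le n^{o(1)}b_n$, simultaneously for all indices and sets under consideration. Besides standard Gaussian tail and singular value bounds, we use two published results.

**Maximal inequality** [12, Lemma 8]. For i.i.d. vectors $V_1,\dots,V_n\in\mathbb R^q$ with $q\ge2$,

$$\mathbb E\Big\|\frac1n\sum_iV_i-\mathbb EV_1\Big\|_\infty\le C\Big(\max_j\mathbb EV_{1j}^2\cdot\frac{\log q}{n}\Big)^{1/2}+C\Big(\mathbb E\max_{i,j}V_{ij}^2\Big)^{1/2}\frac{\log q}{n}.$$

**Poisson approximation** [13]. For each $n$, let $E_N\in\mathcal G_{N+1}$ be events in a filtration, and put $\pi_N=\mathbb P(E_N\mid\mathcal G_N)$. If $\max_N\pi_N\to0$ and $\sum_N\pi_N\to\Lambda$ in probability, with $\Lambda$ constant, then $\sum_N\mathbf 1_{E_N}$ converges in law to Poisson$(\Lambda)$.

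In the linear model, $P$ denotes the projection onto $\mathcal H=\operatorname{col}(X_{A^*})^\perp$, and $e=Py/\|Py\|$. In Appendices A.2 and A.3, $\|Py\|=(1+o(1))\sqrt n$ w.h.p. For a null set $B$, regressing $y/\|Py\|$ on $X_{A^*\cup B}$ gives the same residual, and the same coefficients on $B$, as regressing $e$ on $PX_B$. Changing the sign of a column does not change any score.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Assume (A1), (A2) and $K\le T\le n^{1/2-\epsilon}$. Suppose that $\|\beta^*\|=s$ is fixed, or that the model is linear. Let $\xi=-\nabla\mathcal L(\beta^*)$. Then $\|\xi\|_\infty=O_P(\sqrt{\log p/n})$. W.h.p., for every $A\supseteq A^*$ with $|A|\le T$, the minimizer $\beta(A)$ exists and is unique, $\min_{i\in A^*}|\beta_i(A)|\ge\beta_{\min}/2$, and*

$$\kappa\beta_j(A)=\xi_j+\tilde O(T/n)\quad(j\in A\setminus A^*),\qquad d_l(A)=\xi_l+\tilde O(T/n)\quad(l\notin A).$$

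*Proof.* Condition (A1) gives $c''(\theta+u)\le e^{|u|}c''(\theta)$. Thus $c'$ and $c''$ grow at most exponentially. Also, for $|u|\le1$ the conditional cumulant generating function of $y_i-c'(\theta_i)$ is at most $2u^2c''(\theta_i)$. Taking $u=\pm(1+c''(\theta_i))^{-1/2}$ shows that $y_i-c'(\theta_i)$, like $c''(\theta_i)$, has bounded moments of every order.

Let $\hat H=\nabla^2\mathcal L(\beta^*)$. By rotation invariance, $H=\mathbb E\hat H=\kappa I+\kappa'\beta^*\beta^{*\top}$ for a constant $\kappa'$, which is zero in the linear model. The eigenvalues of $H$ are the positive constants $\kappa$ and $\mathbb E[Z^2c''(sZ)]$. The maximal inequality gives the bound on $\xi$, and also $\max_{j,l}|\hat H_{jl}-H_{jl}|=\tilde O(n^{-1/2})$.

Consider $\Delta$ supported in $A$ with $\|\Delta\|\le\sqrt T\,n^{-1/2+\epsilon/4}$. Since $\max|X_{ij}|=\tilde O(1)$, we have $\|X\Delta\|_\infty=o(1)$. Moreover $\|\hat H_{AA}-H_{AA}\|=o(1)$. So the restricted Hessian at $\beta^*+\Delta$ has eigenvalues in a fixed compact subset of $(0,\infty)$. As $\|\xi_A\|=\tilde O(\sqrt{T/n})$, convexity gives a unique minimizer, and $\Delta=\beta(A)-\beta^*$ satisfies $\|\Delta\|=\tilde O(\sqrt{T/n})$.

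By Taylor's formula and $|c'''|\le c''$,

$$\|d(A)-\xi+H\Delta\|_\infty\le\max|\hat H_{jl}-H_{jl}|\,\|\Delta\|_1+\max|X_{ij}|\,\Delta^\top\hat H\Delta=\tilde O(T/n).$$

For null $j$ we have $(H\Delta)_j=\kappa\Delta_j$, which gives the two expansions. For $i\in A^*$ we get $\kappa\Delta_i=\xi_i-\kappa'\beta_i^*\beta^{*\top}\Delta+\tilde O(T/n)=o(|\beta_i^*|)$. ∎

*Proof of Theorem 3.1.* Gaussian integration by parts gives $\mathbb E[-\nabla\mathcal L(0)]=\kappa\beta^*$. By the maximal inequality, the deviation from this mean is $O_P(\sqrt{\log p/n})$ in sup norm. Hence $A^0\supseteq A^*$ w.h.p.

Given $X_{A^*}$ and $y$, the null entries of $\xi$ are i.i.d. centered Gaussians with variance $(1+o_P(1))\kappa/n$. Put $\lambda=\sqrt{2\kappa\log(p/N)/n}$. Since $N\le\sqrt p$, w.h.p. the $N$-th and $(N+1)$-th largest null values $|\xi_l|$ are both $(1+o(1))\lambda$, and the largest is at most $2\lambda$.

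By Lemma A.1, at every $A\supseteq A^*$ of size $T$ the null scores are

$$|\xi_j|/\kappa+o(\lambda)\quad(j\in A),\qquad \tau|\xi_l|+o(\lambda)\quad(l\notin A).$$

The scores on $A^*$ are of larger order than $\lambda$. So $A^k\supseteq A^*$ for all $k$.

Let $\tau\kappa>1$. Some null $j\in A$ has $|\xi_j|\le(1+o(1))\lambda$, and some $l\notin A$ has $|\xi_l|\ge(1-o(1))\lambda$. This violates (1).

Let $\tau\kappa<1$. At least $N$ null scores are at least $(1-o(1))\tau\lambda$. So an entering variable $l$ has $|\xi_l|\ge(1-o(1))\lambda$. Any variable $j$ leaving at the same step has $|\xi_j|\le\tau\kappa|\xi_l|+o(\lambda)$. Each change of support therefore increases $\sum_{j\in A\setminus A^*}|\xi_j|$ by at least $(1-\tau\kappa)\lambda/2$. This sum is at most $2N\lambda$, which proves (i). ∎

### A.2 Proof of Theorem 3.2

In this subsection the constants in $O(\cdot)$ depend on $\bar a$ and $\epsilon$, but not on $C_0$, which is chosen large at the end. Put

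$$t=\sqrt{2\log p},\qquad b=\frac a{1+a},\qquad \omega=\frac{\sqrt{\log n}}t,\qquad h=\omega\sqrt a=\sqrt{\frac{N\log n}{n}}.$$

Then $a=Nt^2/n$ and $th=\sqrt{a\log n}$. Condition (2) and $K\beta_{\min}^2\le\|\beta^*\|^2$ give

$$K/n\le1/\log p\le\omega^2\le h\le a/\sqrt{C_0},\qquad t/\sqrt n\le\sqrt a,\qquad p\ge n^{C_0/\bar a}.$$

**Lemma A.2.** *Let $W=G^\top G$, where $G$ is an $n'\times N$ standard Gaussian matrix and $n-K-2\le n'\le n$. Let $m\in\mathbb R^N$ be independent of $G$. Then w.h.p.*

$$\|nW^{-1}-I\|=O(h),\qquad\|nW^{-1}m-m\|_\infty=O(h)\|m\|_\infty .$$

*Proof.* W.h.p. $\|n'W^{-1}-I\|=O(\sqrt{(N+\log n)/n})$, and $n/n'=1+O(h)$. This gives the first bound.

Write $nW^{-1}m=(1+O(h))m+w$ with $w\perp m$. Then $\|w\|=O(\sqrt{(N+\log n)/n})\sqrt N\|m\|_\infty$. By rotation invariance, the direction of $w$ is uniform in $m^\perp$. So w.h.p. $\|w\|_\infty=O(\|w\|)\min(1,\sqrt{\log n/N})=O(h)\|m\|_\infty$. ∎

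**Lemma A.3.** *Let $u\in\mathcal H$ be a unit vector, and suppose $\rho=u^\top e$ satisfies $1-\rho^2\le2a$. Let $Z$ have columns $t_ju+\gamma_j$ for $j\in[N]$, where $t_j=t(1+O(h))$ are fixed and the $\gamma_j$ are independent standard Gaussian vectors in $\mathcal H\cap u^\perp$. Let $g$ and $r$ be the coefficient vector and residual from regressing $e$ on $Z$. Then w.h.p.*

$$ng_j/t=(1-b)\rho+O(h)\ \text{ for all }j,\qquad\|r\|^2=1-b\rho^2+O(h).$$

*Moreover, w.h.p., simultaneously for any $3n$ prescribed vectors $v$,*

$$v^\top r=v^\top e-b\rho\,v^\top u+O(h)\big(|v^\top u|+|v^\top e|+t\|v\|/\sqrt n\big). \tag{3}$$

*Proof.* Write $e=\rho u+\rho'f$, where $\rho'=\sqrt{1-\rho^2}$ and $f\in\mathcal H\cap u^\perp$ is a unit vector. Then $Z=um^\top+fm'^\top+G$. Here $m=(t_j)$, $m'\sim N(0,I_N)$, and $G$ is an independent standard Gaussian matrix with columns in $\mathcal H\cap\{u,f\}^\perp$. Thus

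$$r=\alpha u+\alpha'f-Gg,\qquad\alpha=\rho-m^\top g,\qquad\alpha'=\rho'-m'^\top g,$$

with $|\alpha|,|\alpha'|\le1$. The normal equations give $g=W^{-1}(\alpha m+\alpha'm')$, where $W=G^\top G$. W.h.p.

$$m^\top W^{-1}m=a(1+O(h)),\qquad m'^\top W^{-1}m'=O(h^2),\qquad m'^\top W^{-1}m=O(th/\sqrt n).$$

The first two bounds follow from Lemma A.2. For the third, given $W$ the quantity is Gaussian with standard deviation $O(t\sqrt N/n)$. Substituting,

$$\alpha=(1-b)\rho+O(h),\qquad\alpha'=\rho'(1+O(h^2))+O(th/\sqrt n)=O(\sqrt a).$$

Since $\|m'\|_\infty=O(\sqrt{\log n})$, Lemma A.2 gives the formula for $g_j$. The formula for the norm follows from $\|r\|^2=e^\top r=\rho\alpha+\rho'\alpha'$.

Finally, $\|Gg\|^2\le1-\|r\|^2=O(a)$. Given $(W,m')$, the direction of $Gg$ is uniform in $\mathcal H\cap\{u,f\}^\perp$. Hence w.h.p. $v^\top Gg=O(th\|v\|/\sqrt n)$ for all prescribed $v$. Together with $\rho'v^\top f=v^\top e-\rho v^\top u$, this proves (3). ∎

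*Proof of Theorem 3.2.* Set $r_0=y$. For $k=0,1,2$ define:

- $B_k$, the $N$ null variables outside $\bigcup_{i<k}B_i$ with the largest $|x_j^\top r_k|$;
- $g^k$ and $r_{k+1}$, the coefficient vector and residual from regressing $e$ on $PX_{B_k}$.

These objects do not depend on $\tau$. Put $u_k=r_k/\|r_k\|$, $q_k=\|r_k\|^2$ and $\varrho=\|Py\|/\|y\|$. For $k\ge1$ we have $u_k\in\mathcal H$, $u_k^\top e=\sqrt{q_k}$ and $|u_k^\top u_0|\le\varrho$. W.h.p. $\varrho\le2/C_0$ and $\max_j\|x_j\|=O(\sqrt n)$. Put

$$\eta=\varrho+\omega=O(C_0^{-1/2}),\qquad\delta=h+a\eta^2=O(aC_0^{-1/2}).$$

**Step 1: the law of a block.** Define $t_\pm$ by $\mathbb P(|N(0,1)|>t_-)=n^2/p$ and $\mathbb P(|N(0,1)|>t_+)=1/(np)$. Then $t_\pm=t(1+O(\omega^2))$.

Let $\mathcal F_k$ be generated by $X_{A^*}$, $y$ and $(B_i,X_{B_i})_{i<k}$. The earlier selections restrict each unselected null column separately. Given $\mathcal F_k$, these columns are therefore independent standard Gaussian vectors conditioned to lie in

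$$\mathcal D_k=\Big\{x:\ |x^\top u_i|<\min_{j\in B_i}|x_j^\top u_i|\ \text{ for all }i<k\Big\}.$$

Suppose that these minima exceed $t_-$, and that

$$(u_k^\top u_i)^2\le1-b/2\quad\text{for all }i<k. \tag{4}$$

Generate the unselected columns by drawing unconditioned Gaussians, and redrawing from the conditional law those that fall outside $\mathcal D_k$. For an unconditioned $x$, the tail bounds for $x^\top(u_i\pm u_k)$ give

$$\mathbb P\big(|x^\top u_i|>t_-,\ |x^\top u_k|>t_-\big)\le4\exp\Big(-\frac{t_-^2}{1+|u_i^\top u_k|}\Big)\le\frac{4n^3}p\,e^{-bt_-^2/16}\le\frac1{np}.$$

The last inequality uses $at^2\ge2C_0\log n$. The chance that a given column is redrawn and then has $|x^\top u_k|>t_-$ is $O(n^4/p^2)$. So w.h.p. redrawing does not affect the columns with $|x^\top u_k|>t_-$. W.h.p. there are at least $N$ of these, and none exceeds $t_+$.

Hence, up to an event of conditional probability $o(1)$ and after sign changes,

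$$x_j=t_ju_k+\gamma_j,\qquad t_j\in[t_-,t_+]\qquad(j\in B_k). \tag{5}$$

Given $\mathcal F_k$ and $(t_j)$, the $\gamma_j$ are independent standard Gaussian vectors in $u_k^\perp$. Representation (5) also supplies the assumption on the minima at the next stage.

**Step 2: the block $B_0$.** Here (4) is vacuous. By (5), $m_j=x_j^\top e=O(\eta t)$ for $j\in B_0$. Also $PX_{B_0}=em^\top+G$, with $G$ standard Gaussian in $\mathcal H\cap e^\perp$ and independent of $m$. With $W=G^\top G$, the normal equations give $q_1=(1+m^\top W^{-1}m)^{-1}$ and $g^0=q_1W^{-1}m$. By Lemma A.2,

$$q_1=1-O(a\eta^2),\qquad n\|g^0\|_\infty=O(\eta t).$$

**Step 3: the blocks $B_1$ and $B_2$.** Condition (4) holds for $k=1$ because $\varrho$ is small. Lemma A.3 with $u=u_1$ gives

$$ng_j^1/t=1-b+O(\delta),\qquad q_2=1-b+O(\delta).$$

For $j\in B_0$ we have $x_j^\top u_1=0$, so (3) gives $x_j^\top r_2=O(\eta t)$. Taking $v=u_1$ in (3) gives $(u_1^\top u_2)^2=1-b+O(\delta)$. Thus (4) holds for $k=2$.

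Lemma A.3 with $u=u_2$ now gives

$$ng_j^2/t=(1-b)^{3/2}+O(\delta),\qquad q_3=1-b(1-b)+O(\delta).$$

Again $x_j^\top r_3=O(\eta t)$ for $j\in B_0$. For $j\in B_1$ we have $x_j^\top u_2=0$, and (5) gives

$$x_j^\top e=t_j\sqrt{q_1}+O\big(\sqrt{(1-q_1)\log n}\big)=t(1+O(\delta)).$$

Hence $x_j^\top r_3=t(1+O(\delta))$ by (3). Finally, $\mathcal D_3$ has Gaussian measure at least $1/2$. So w.h.p. all null columns outside $B_0\cup B_1\cup B_2$ satisfy $|x_l^\top u_3|\le t_+$.

**Step 4: the null scores.** Multiply all scores by $n/(t\|Py\|)$. At $A^*\cup B_k$, a null variable then has score $n|g_j^k|/t$ if it is in $B_k$, and $\tau|x_j^\top r_{k+1}|/t$ otherwise. Up to factors $1+O(\delta)$, Steps 2 and 3 give the following values. The entries marked "below" hold by the definition of the blocks.

| Current set | $B_0$ | $B_1$ | $B_2$ | Other null variables |
|---|---|---|---|---|
| $A^*\cup B_0$ | $O(\eta)$ | $\tau$ | below $B_1$ | below $B_1$ |
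| $A^*\cup B_1$ | $O(\eta)$ | $1-b$ | $\tau\sqrt{1-b}$ | below $B_2$ |
| $A^*\cup B_2$ | $O(\eta)$ | $\tau$ | $(1-b)^{3/2}$ | at most $\tau\sqrt{1-b(1-b)}$ |

**Step 5: the true variables.** Bernstein's inequality gives $\|X^\top y/n-\beta^*\|_\infty=O(\|\beta^*\|\sqrt{\log p/n})$ w.h.p. By (2), $A^0=A^*\cup B_0$.

Let $X_{A^*}^+$ be the pseudoinverse, which has norm $O(n^{-1/2})$ w.h.p. Put $\hat\beta=X_{A^*}^+y/\|Py\|$. By (2), w.h.p. $n|\hat\beta_i|/t\ge C_0$ for all $i\in A^*$. At $A^*\cup B_k$, the coefficients of $y/\|Py\|$ on $A^*$ are $\hat\beta-X_{A^*}^+X_{B_k}g^k$.

Let $f_0$ be the unit vector along $(I-P)y$. By (5), $(I-P)x_j=(x_j^\top f_0)f_0+\gamma_j'$ for $j\in B_k$. The $\gamma_j'$ are standard Gaussian in $\operatorname{col}(X_{A^*})\cap f_0^\perp$ and independent of $g^k$. They change each coefficient by $O(\|g^k\|\sqrt{\log n/n})=O(th/n)$.

Next, $x_j^\top f_0$ is $O(t)$ for $k=0$ and $O(\eta t)$ for $k=1,2$. In all three cases $f_0^\top X_{B_k}g^k=O(\eta)$. Since $X_{A^*}^+f_0=\varrho(1-\varrho^2)^{-1/2}\hat\beta$, this part changes the coefficients by $O(\eta)\hat\beta$. So the scores on $A^*$ are at least $C_0/2$, while all null scores are $O(1)$.

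**Step 6: the orbit.** Take $C_0$ so large that $\eta$ and $\delta/a$ are sufficiently small. The first row of the table gives $A^1=A^*\cup B_1$.

In the second row, the squared ratio of a score in $B_2$ to a score in $B_1$ is $\tau^2(1+a)(1+O(\delta))$. Thus $A^2=A^1$ in case (i), and $A^2=A^*\cup B_2$ in case (ii).

In case (ii) we have $(1-b)^{3/2}\le\tau(1-b)$. So in the third row, $B_1$ beats every other null variable by a margin of order $a$. Hence $A^3=A^1$, and the orbit has period two. ∎

### A.3 Proof of Theorem 4.1

Put $M=\lfloor n^{1/4}\rfloor$ and $R=\lceil n^{0.01}\rceil$.

**Step 1: every orbit captures $A^*$.** This is the coherence argument of [2]. Let $|A|=T\in[K,K+M]$ and $\Delta=\beta(A)-\beta^*$. Put

$$v=\beta(A)+d(A)-\beta^*=\xi+(I-X^\top X/n)\Delta .$$

The entries of $I-X^\top X/n$ are $\tilde O(n^{-1/2})$. Also, $\Delta$ equals $v$ on $A$ and $-\beta^*$ off $A$. Hence $\|v\|_\infty\le2\|\xi\|_\infty+o(1)\|\beta^*_{A^c}\|_\infty$.

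If $i\in A^*\setminus\Phi(A)$, then $\Phi(A)$ contains a null variable, so $|\beta_i^*|\le2\|v\|_\infty$. By (A2), $\|\beta^*_{A^c}\|_\infty$ therefore decreases strictly along an orbit until it is zero, and then stays zero. This settles $T=K$. For $1\le N\le M$, we may regard $\Phi$ as a map on null sets $B$ of size $N$.

**Step 2: score expansions.** Condition on $X_{A^*}$ and $y$. Relabel the null columns as $1,\dots,p'$, where $p'=p-K$, and change their signs so that

$$Px_l=z_le+\gamma_l,\qquad z_1>z_2>\dots>0 .$$

The $z_l$ are the order statistics of $p'$ absolute standard normals. The $\gamma_l$ are i.i.d. standard Gaussian in $\mathcal H\cap e^\perp$ and independent of $z$.

Let $r_B$ be the residual of $e$ on $PX_B$. Let $S_l(B)$ be the score at $A^*\cup B$, multiplied by $n/\|Py\|$. Lemma A.1, applied to $A^*\cup B$ and to $A^*$, gives

$$S_l(B)=z_l+\tilde O(n^{-1/4})\qquad(|B|\le M). \tag{6}$$

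Let $P_C$ project onto $\operatorname{col}(X_{A^*\cup C})^\perp$, where $|C|\le M$. For null $j,l\notin C$, put $\Sigma^C_{jl}=x_j^\top P_Cx_l/n$. The entrywise bound on $X^\top X/n$ gives $\Sigma^C_{jl}=x_j^\top x_l/n+\tilde O(n^{-3/4})$. Comparing with $C=\emptyset$,

$$\Sigma^C_{jl}=\gamma_j^\top\gamma_l/n+\tilde O(n^{-3/4})=\mathbf 1(j=l)+\tilde O(n^{-1/2}). \tag{7}$$

Adding one variable $j$ to $C$ gives the exact identities

$$S_j(C\cup j)=\frac{|x_j^\top r_C|}{\Sigma^C_{jj}},\qquad x_l^\top r_{C\cup j}=x_l^\top r_C-\frac{\Sigma^C_{jl}}{\Sigma^C_{jj}}\,x_j^\top r_C. \tag{8}$$

It also lowers the squared residual norm by $(x_j^\top r_C)^2/(n\Sigma^C_{jj})$.

For $m\le M$, write $r_{[m]}=\alpha_me+\tilde r_m$ with $\tilde r_m\perp e$. Then $\alpha_m=\|r_{[m]}\|^2$, so

$$1-\alpha_m=(1+o(1))\sum_{j\le m}z_j^2/n,\qquad m/n\le\|\tilde r_m\|^2=\alpha_m(1-\alpha_m)=\tilde O(n^{-3/4}).$$

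The vector $r_{[m]}$ depends only on $(z_j,\gamma_j)_{j\le m}$. Hence, for $l>m$,

$$w_l^m:=x_l^\top r_{[m]}=\alpha_mz_l+\gamma_l^\top\tilde r_m=z_l+\tilde O(n^{-3/8}). \tag{9}$$

**Step 3: order statistics.** Let $\Psi(s)=p'\,\mathbb P(|N(0,1)|>s)$, so that $|\Psi'(s)|\sim s\Psi(s)$ as $s\to\infty$. The values $\Psi(z_l)/p'$ are uniform order statistics. By their representation through exponential sums, w.h.p.

- $\Psi(z_{2M})\le4M$;
- $\Psi(z_{l+R})-\Psi(z_l)\ge R/2$ for all $l\le M$;
- $\Psi(z_l)\sim l$ uniformly for $n^{1/8}\le l\le M$.

In particular,

$$z_l-z_{l+R}\ge Rn^{-1/4-o(1)}\qquad(l\le M). \tag{10}$$

Let $\mathcal G_l$ be generated by $X_{A^*}$, $y$, all the $\gamma_j$, and $z_1,\dots,z_l$. Given $\mathcal G_l$, the density of $z_{l+1}$ at $s<z_l$ is

$$f_l(s)=\frac{p'-l}{p'}\,|\Psi'(s)|\,\frac{(1-\Psi(s)/p')^{p'-l-1}}{(1-\Psi(z_l)/p')^{p'-l}}.$$

Therefore

$$f_l(s)\le n^{1/4+o(1)}\quad\text{whenever }\Psi(s)\le5M, \tag{11}$$

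and w.h.p., uniformly for $n^{1/8}\le l\le M$,

$$f_l(s)\sim lz_l\ \text{ on }[z_l-n^{-1/3},z_l),\qquad z_l^2\sim2\log(p/l). \tag{12}$$

**Step 4: reduction to two states.** For each $N\le M$, put $m=\max(N-R,0)$, $J=\{m+1,\dots,N+R\}$ and $w_l=w_l^m$. By (6) and (10), $\Phi$ maps every null set of size $N$ into

$$\mathcal B=\{B:\ [m]\subseteq B\subseteq[N+R],\ |B|=N\}.$$

By (7) and at most $R$ applications of (8),

$$S_l(B)=w_l+\tilde O(Rn^{-1/2})\qquad(B\in\mathcal B,\ l\in J). \tag{13}$$

Put $\eta_1=R^2n^{-1/2}$ and $\eta_2=Rn^{-3/8}$. We claim that w.h.p. there is no $N\le M$ with distinct $i,j,l\in J$ satisfying

$$|w_i-w_j|\le\eta_1,\qquad|w_i-w_l|\le\eta_2. \tag{14}$$

Given $\mathcal G_m$, each $w_l$ is $\alpha_mz_l$ plus a known number, and we may assume $\alpha_m\ge1/2$. Reveal the three $z$-values in order of index. Condition (14) confines one of the last two to an interval of length $O(\eta_1)$, and the other to an interval of length $O(\eta_2)$. Each interval is determined by earlier values. By (11), the union bound is

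$$o(1)+M(2R)^3\,n^{1/2+o(1)}\eta_1\eta_2=o(1)+R^6n^{-1/8+o(1)}\to0,$$

which proves the claim.

Let $i$ and $j$ have ranks $N-m$ and $N-m+1$ when $J$ is ordered by decreasing $w$. If $w_i-w_j>\eta_1$, then (13) shows that $\Phi$ is constant on $\mathcal B$. In that case every run stops.

Otherwise, every other $w_l$ is farther than $\eta_2$ from $w_i$. By (9), such an index $l$ compares with $i$ and $j$ in the same way under $z$ as under $w$. Hence $\{i,j\}=\{N,N+1\}$, and $\Phi$ maps $\mathcal B$ into the pair

$$B'=[N],\qquad B''=[N-1]\cup\{N+1\}.$$

Every run then stops, unless $\Phi$ exchanges these two sets. That happens exactly on the event

$$E_N=\{S_{N+1}(B')>S_N(B'),\ \ S_N(B'')>S_{N+1}(B'')\}.$$

Conversely, $E_N$ and (13) force $|w_N-w_{N+1}|\le\eta_1$. By the claim and (9), the indices $N$ and $N+1$ then occupy the two ranks above, so we are in the second case. This proves (i). It also shows that w.h.p., for all $N\le M$, the size $K+N$ is unsolvable if and only if $E_N$ holds.

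**Step 5: $E_N$ as a condition on one spacing.** Put $v=w_N^{N-1}$, $v'=w_{N+1}^{N-1}$ and $\Sigma=\Sigma^{[N-1]}$. W.h.p. all the quantities in (8) that define $E_N$ are positive, and then $E_N$ is the event

$$\frac{1+\Sigma_{N,N+1}}{\Sigma_{NN}}<\frac{v'}v<\frac{\Sigma_{N+1,N+1}}{1+\Sigma_{N,N+1}}. \tag{15}$$

By (7), the two bounds are $1+\lambda_N^-+\tilde O(n^{-3/4})$ and $1+\lambda_N^++\tilde O(n^{-3/4})$, where

$$\lambda_N^-=1+\frac{\gamma_N^\top\gamma_{N+1}-\|\gamma_N\|^2}{n},\qquad\lambda_N^+=\frac{\|\gamma_{N+1}\|^2-\gamma_N^\top\gamma_{N+1}}n-1 .$$

Both are $\tilde O(n^{-1/2})$. Put

$$D_N=\lambda_N^+-\lambda_N^-=\frac{\|\gamma_N-\gamma_{N+1}\|^2}n-2,\qquad\zeta_N=(\gamma_{N+1}-\gamma_N)^\top\tilde r_{N-1}=\tilde O(n^{-3/8}).$$

By (9), $v'-v=\zeta_N-\alpha_{N-1}(z_N-z_{N+1})$. So, up to errors $\tilde O(n^{-3/4})$ in the endpoints, $E_N$ is the event

$$E_N'=\{\zeta_N-z_N\lambda_N^+<z_N-z_{N+1}<\zeta_N-z_N\lambda_N^-\}.$$

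These endpoints are $\mathcal G_N$-measurable, and $E_N'\in\mathcal G_{N+1}$. By (11), the probability that $E_N$ and $E_N'$ disagree for some $N\le M$ is at most $o(1)+Mn^{1/4}n^{-3/4+o(1)}=o(1)$.

**Step 6: the Poisson limit.** Let $\pi_N=\mathbb P(E_N'\mid\mathcal G_N)$. By (11), $\pi_N=\tilde O(n^{-1/4})$. In particular, the indices $N\le n^{1/8}$ contribute $o(1)$ to $\sum\pi_N$.

For $N>n^{1/8}$ with $|\zeta_N|>Rn^{-1/2}$, both endpoints in $E_N'$ have the sign of $\zeta_N$. Then (12) gives

$$\pi_N=(1+o(1))\,2N\log(p/N)\,Y_N,\qquad Y_N=(D_N)_+\mathbf 1(\zeta_N>0).$$

Given $z$ and $\gamma_1,\dots,\gamma_{N-1}$, the variable $\zeta_N$ is centered Gaussian with variance $2\|\tilde r_{N-1}\|^2$. W.h.p. this variance is at least $n^{-7/8}$ for all $n^{1/8}<N\le M$. So only $\tilde O(MRn^{-1/16})$ of these indices have $|\zeta_N|\le Rn^{-1/2}$. They contribute $o(1)$ to the sum of either side.

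Under the same conditioning, negating both $\gamma_N$ and $\gamma_{N+1}$ preserves $D_N$ and negates $\zeta_N$. Also $D_N$ has the law of $2\chi^2_{n-K-1}/n-2$. Thus $\sqrt nD_N$ is bounded in $L^2$ and converges in law to $N(0,8)$. It follows that

$$\mathbb E[Y_N\mid z,\gamma_1,\dots,\gamma_{N-1}]=\tfrac12\mathbb E(D_N)_+\sim(\pi n)^{-1/2},\qquad\mathbb EY_N^2=O(1/n).$$

The conditional mean is deterministic, so $Y_N$ and $Y_{N'}$ are uncorrelated when $|N-N'|\ge2$. Sum over $N\le x\nu_n$ with $\vartheta\mid K+N$, noting that $x\nu_n\le M$ for large $n$. Chebyshev's inequality and $\log\nu_n\sim\frac14\log n$ give

$$\sum\pi_N=\frac{(x\nu_n)^2\log(p/n^{1/4})}{\vartheta\sqrt{\pi n}}+o_P(1)=\frac{x^2}\vartheta+o_P(1).$$

The Poisson approximation proves (ii). Letting $x\to\infty$ shows that w.h.p. $T^\dagger\le K+M\le Q$. AGSDAR cannot get past $T^\dagger$, so it does not terminate. ∎

**Normalized columns.** Let $\ell_j=\|x_j\|/\sqrt n=1+\tilde O(n^{-1/2})$. Normalizing multiplies the score of $j$ by $\ell_j$ inside the support and by $1/\ell_j$ outside it. The conclusion of Step 1, the bounds (6) and (13), and Step 4 are unaffected.

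In (15), the term $1+\Sigma_{N,N+1}$ becomes $\ell_N\ell_{N+1}+\Sigma_{N,N+1}$, where

$$\ell_N\ell_{N+1}=\frac{\|\gamma_N\|^2+\|\gamma_{N+1}\|^2}{2n}+\tilde O(n^{-3/4}).$$

So $D_N$ becomes $-2\gamma_N^\top\gamma_{N+1}/n$, and $\sqrt nD_N$ converges to $N(0,4)$. The rest of the proof is unchanged and gives the Poisson mean $x^2/(\sqrt2\,\vartheta)$.
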